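\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf A Short Proof of the Strong Oracle Property for Multi-directional Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the strong oracle property for the multi-directional separation penalty of Tang, Xue and Qu. An exact expansion of the objective reduces the property to a bound on the score at the oracle estimator, and one matrix inequality controls that score under any within-individual correlation. We obtain both of their growth rates for the number $N$ of individuals: $N=o(\tau_m)$ with second moments and $\log N=o(\tau_m)$ with sub-Gaussian errors, where $\tau_m$ is the smallest eigenvalue of the information matrix. Read as a claim about every tuning parameter in the stated range, their theorem is false, even for independent Gaussian errors. We therefore prove it in a corrected form, and show by examples that each correction is needed and that neither growth rate can be improved.
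\end{abstract}

\noindent{\it Keywords:} double divergence, longitudinal data, oracle property, separation penalty, subgroup analysis

\section{Introduction}

Longitudinal studies often record enough about each subject to ask which predictors matter for that subject. A treatment or a biomarker may act on one part of a population and not on the rest, and the part on which it acts may change from one predictor to the next. Tang, Xue and Qu \cite{TXQ} address this problem with the multi-directional separation penalty (MDSP), which pulls each individual coefficient towards the nearer of zero and an estimated common effect. Their main result, Theorem 3 of \cite{TXQ}, is a strong oracle property. It asserts that, with probability tending to one, a local minimizer coincides with the estimator that knows all the subgroups, while the number $N$ of individuals and the number $m$ of measurements both grow.

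Oracle properties for non-convex penalties go back to \cite{FL}. In sparse regression, a standard way to prove them is to fit the true model and check the optimality conditions at that fit. This is done for the Lasso in \cite{ZY,W}, and for concave penalties in \cite{KCO,FLv,FXZ}.

For subgroup penalties, a common route is the two-step comparison of Ma and Huang \cite{MH}. A competitor in a small neighborhood is projected onto the true subgroup structure, and the projection is compared first with the oracle and then with the competitor. Recent work on separation penalties establishes local oracle properties on regions centered at the truth \cite{T1,T2}, and \cite[Appendix A.4]{T2} uses these two comparisons. In \cite{TXQ}, the main theorem is preceded by large-sample results for the unpenalized and oracle estimators, in the estimating equation framework of \cite{LZ,XY}.

In this paper we apply the idea of \cite{ZY,W,KCO} directly to the MDSP. The obstacle is that the shared coefficients couple all individuals, so that the Hessian has norm of order $Nm$. We observe that the matrix which produces the oracle score vanishes on the shared coefficients. It is therefore dominated by a block diagonal matrix with one block per individual, and a union bound finishes the proof.

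Our contributions are the following. (1) We give a finite-sample proof that uses no shrinking neighborhoods, no uniform convergence of estimators, no limit distributions and no entrywise bounds on inverse matrices. (2) We obtain an exact criterion for the oracle to be a local minimizer. (3) We use this criterion to show that the printed theorem needs correction, and that the corrected rates are sharp.

Section 2 sets up the model and says how our theorem differs from the printed one. Section 3 states the results, Section 4 shows that their conditions are needed, and Section 5 concludes. All proofs are in Appendix A.

\section{Model Framework}

\subsection{Heterogeneous regression model}

Individual $i$ has a response $y_i\in\mathbb{R}^m$ and nonrandom covariate matrices $X_i$ and $Z_i$, with $p$ and $q$ columns, such that
\[
y_i=X_i\beta_i^0+Z_i\alpha^0+\varepsilon_i,\qquad \beta^0_{ik}=\omega_{ik}\gamma_k^0,\qquad i=1,\dots,N,\quad k=1,\dots,p.
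\]
Here $\omega_{ik}$ is the indicator that $i$ belongs to an unknown subgroup $\G_k$. The number $p$ and the effects $\gamma_k^0\neq0$ are fixed. We stack the coefficients as $\theta=(\beta,\alpha)\in\mathbb{R}^{Np+q}$ and write $U_i\theta=X_i\beta_i+Z_i\alpha$.

\subsection{Separation penalty and oracle estimator}

Given nonrandom positive definite working covariance matrices $V_i$ and a tuning parameter $\lambda>0$, the MDSP objective is
\begin{align*}
Q(\theta,\gamma)&=L(\theta)+\lambda\sum_{i,k}\min\big(|\beta_{ik}|,\,|\beta_{ik}-\gamma_k|\big),\\
L(\theta)&=\frac12\sum_{i}(y_i-U_i\theta)^TV_i^{-1}(y_i-U_i\theta).
\end{align*}
Let $T$ be the matrix that maps $(\gamma,\alpha)$ to $\big((\omega_{ik}\gamma_k)_{i,k},\alpha\big)$. The oracle estimator $(\hat\gamma^{or},\hat\alpha^{or})$ minimizes $L(T(\gamma,\alpha))$, and $\hat\theta^{or}=T(\hat\gamma^{or},\hat\alpha^{or})$. We call the pair $(\hat\theta^{or},\hat\gamma^{or})$ the \emph{oracle point}. The penalty vanishes there.

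\subsection{Comparison with the original theorem}

Let $\tau=\tau_m$ be the information defined in (\ref{eq:tau}) below. Theorem 3 of \cite{TXQ} assumes regularity conditions (A1)--(A6) and
\begin{equation}\label{eq:window}
\tau\to\infty,\qquad \lambda/\tau\to0,\qquad \lambda/\sqrt{\tau}\to\infty .
\end{equation}
It concludes that a local minimizer of $Q$ equals the oracle point with probability tending to one, if $N=o(\tau)$ under second moments or $\log N=o(\tau)$ under sub-Gaussian tails.

This cannot hold for every $\lambda$ in (\ref{eq:window}), by Proposition \ref{prop:sharp}(a). Our Theorem \ref{thm:main} keeps the conclusion and both growth rates, and differs in three places.
\begin{enumerate}
\item The lower bound on $\lambda$ grows with $N$.
\item The parameter $\lambda$ is measured in units of $d/\tau$, where $d$ is the largest curvature of one individual's loss. This change disappears when $d=O(\tau)$.
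\item The oracle estimates $\hat\gamma_k^{or}$ must be nonzero with probability tending to one. We prove this in the standard cases.
\end{enumerate}
The second and third changes are vacuous for regular designs with independent errors, or with correlation matrices of bounded spectrum (Corollary \ref{cor:regular}).

Conditions (A1)--(A6) and the original proof are in a supplement to \cite{TXQ} that we have not been able to consult. The main text describes those conditions as mild assumptions on the regressors and correlation matrices. We do not invoke them, and we list every assumption that we use.

\section{Theory}

\subsection{Double-divergence framework and notation}

Limits are taken along a sequence of models in which $N$ and $m$ may both grow. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the positive semidefinite order. The two error assumptions are those of \cite{TXQ}.

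\begin{itemize}
\item[($\mathcal I_a$)] The $\varepsilon_i$ are independent and identically distributed, with mean zero and covariance $\Sigma$.
\item[($\mathcal I_b$)] Assumption ($\mathcal I_a$) holds, and for a constant $c_\sigma$ the vectors $\varepsilon_i^*=\Sigma^{-1/2}\varepsilon_i$ satisfy $P(|a^T\varepsilon_i^*|>t)\le2\exp\{-t^2/(c_\sigma^2\|a\|^2)\}$ for all $a\ne0$ and $t>0$.
\end{itemize}
We assume ($\mathcal I_a$) throughout. Put $r_N=N$ when only ($\mathcal I_a$) is used, and $r_N=\log(2N)$ under ($\mathcal I_b$). Define
\[
D=\sum_iU_i^TV_i^{-1}U_i,\qquad H=\sum_iU_i^TV_i^{-1}\Sigma V_i^{-1}U_i,\qquad D^{or}=T^TDT,
\]
\begin{equation}\label{eq:tau}
\tau=\lambda_{\min}(DH^{-1}D),\qquad d=\max_i\lambda_{\max}(X_i^TV_i^{-1}X_i).
\end{equation}
Our regularity conditions are as follows.
\begin{itemize}
\item[(B1)] The matrices $D$ and $H$ are positive definite, and every $\G_k$ is nonempty.
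\item[(B2)] $P(\hat\gamma_k^{or}=0)\to0$ for every $k$.
\end{itemize}
Condition (B1) says only that $\tau$ is defined and positive and that the oracle is unique. Condition (B2) is necessary for the oracle itself to select the right variables, as asserted in Corollary 1 of \cite{TXQ}, because $\hat\gamma_k^{or}=0$ removes predictor $k$ from every individual.

\subsection{The oracle estimator and its score}

Let $g=-\nabla L(\hat\theta^{or})$ be the score at the oracle. Its coordinate corresponding to $\beta_{ik}$ is denoted by $g_{ik}$.

\begin{lemma}\label{lem:score}
Under (B1), $g$ is a linear function of the errors, and $\Cov(g)\preceq (d^2/\tau)I$.
\end{lemma}

The bound has no factor of $N$, $q$ or the subgroup sizes. It is attained in the examples of Proposition \ref{prop:sharp}. The next lemma verifies (B2).

\begin{lemma}\label{lem:nonzero}
Suppose that (B1) holds and $\tau\to\infty$. Then (B2) holds in each of the following cases:
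\begin{itemize}
\item[(a)] $\varepsilon_1$ has a density;
\item[(b)] $d=O(\lambda_{\min}(D))$;
\item[(c)] $\lambda_{\min}(D^{or})/\eta\to\infty$, where $\eta=\max_i\lambda_{\max}(V_i^{-1}\Sigma)$;
\item[(d)] the working covariance is correct, that is, $V_i=\Sigma$ for all $i$.
\end{itemize}
\end{lemma}

Case (c) is condition ($\mathcal C_a^*$) in Theorem 2 of \cite{TXQ}, which is modeled on \cite{XY}.

\subsection{The separation penalty estimator with correlated data}

For a point $(\theta,\gamma)$, put $\delta_{ik}=\beta_{ik}-\omega_{ik}\gamma_k$, and define the open set
\[
\mathcal W=\big\{(\theta,\gamma):\ |\delta_{ik}|<|\gamma_k|/2\ \text{ for all } i,k\big\}.
\]
It contains the oracle point exactly when all $\hat\gamma_k^{or}$ are nonzero.

\begin{lemma}\label{lem:exact}
Assume (B1). If $\max_{i,k}|g_{ik}|>\lambda$, the oracle point is not a local minimizer of $Q$. If $\max_{i,k}|g_{ik}|\le\lambda$ and all $\hat\gamma_k^{or}$ are nonzero, it is the unique minimizer of $Q$ on $\mathcal W$.
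\end{lemma}

Thus, under (B2), the strong oracle property is \emph{equivalent} to $P(\max_{i,k}|g_{ik}|\le\lambda)\to1$. Together with Lemma \ref{lem:score}, this gives the main result.

\begin{thm}[Strong oracle property]\label{thm:main}
Assume (B1) and put $\tilde\lambda=\lambda\tau/d$. The oracle point is the unique minimizer of $Q$ on $\mathcal W$, and hence a strict local minimizer, except on an event of probability at most
\begin{equation}\label{eq:bound}
\sum_{k}P(\hat\gamma_k^{or}=0)+
\begin{cases}
Np\,\tau/\tilde\lambda^2 & \text{under } (\mathcal I_a),\\[2pt]
2Np\exp\{-c_0\tilde\lambda^2/(c_\sigma^2\tau)\} & \text{under } (\mathcal I_b),
\end{cases}
\end{equation}
where $c_0>0$ is an absolute constant. Consequently, if (B2) holds and
\begin{equation}\label{eq:tuning}
\tilde\lambda/\sqrt{r_N\tau}\to\infty,
\end{equation}
then $Q$ has a local minimizer $(\hat\theta,\hat\gamma)$ with
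\[
P\big\{(\hat\theta,\hat\gamma)=(\hat\theta^{or},\hat\gamma^{or})\big\}\to1 .
\]
As $\tau\to\infty$, condition (\ref{eq:tuning}) can be met together with $\tilde\lambda/\tau\to0$ and $\tilde\lambda/\sqrt\tau\to\infty$ whenever
\begin{itemize}
\item[(i)] $N=o(\tau)$ under $(\mathcal I_a)$, or
\item[(ii)] $\log N=o(\tau)$ under $(\mathcal I_b)$.
\end{itemize}
If $d=O(\tau)$, the assertions from (\ref{eq:tuning}) onwards hold with $\lambda$ in place of $\tilde\lambda$.
\end{thm}

Theorem \ref{thm:main} explains the two growth rates. They say exactly that the window $\sqrt{r_N\tau}\ll\tilde\lambda\ll\tau$ is nonempty. When $d=O(\tau)$ and $N$ is bounded, every $\lambda$ in (\ref{eq:window}) is admissible. The upper bound on $\lambda$ is never needed for local optimality.

\begin{corollary}[Uniform selection and subgroup identification]\label{cor:select}
Under (B1), (B2) and (\ref{eq:tuning}), with probability tending to one,
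\[
\{i:\hat\beta_{ik}\neq0\}=\{i:\hat\beta_{ik}=\hat\gamma_k\}=\G_k\quad\text{for all }k.
\]
\end{corollary}

For regular designs, the quantities $\tau$ and $d$ and condition (B2) can all be removed from the statement. This includes the independent model.

\begin{corollary}[Regular designs]\label{cor:regular}
Suppose that the $\G_k$ are nonempty, the entries of the $X_i$ are bounded, and $\lambda_{\min}(\sum_iU_i^TU_i)\ge cm$ for a constant $c>0$. Suppose also that the eigenvalues of $\Sigma$ and the $V_i$ are bounded away from zero and infinity. As $m\to\infty$, the strong oracle property holds whenever $\lambda/\sqrt{r_Nm}\to\infty$. Such a $\lambda$ with $\sqrt m\ll\lambda\ll m$ exists if $N=o(m)$ under $(\mathcal I_a)$, or if $\log N=o(m)$ under $(\mathcal I_b)$.
\end{corollary}

\section{Sharpness of the Conditions}

Let $\mathcal O$ be the event that the oracle point is a local minimizer of $Q$. In this section $m\to\infty$ through even values, $\one=(1,\dots,1)^T$ and $u=(1,-1,\dots,1,-1)^T$.

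\subsection{The tuning parameter and the growth rates}

\begin{prop}\label{prop:sharp}
Let $N$ be even, $p=q=1$, $X_i=\one$, $Z_i=u$, $V_i=I$, $|\G_1|=N/2$ and $\Sigma=(1-\rho)I+\rho\one\one^T$.
\begin{itemize}
\item[(a)] Let $\rho=0$, so that $\tau=d=m$, and let the errors be Gaussian. If $N\to\infty$ and $\lambda\le\sqrt{m\log N}$, then $P(\mathcal O)\to0$.
\item[(b)] Let $\rho=0$. There are error laws satisfying $(\mathcal I_a)$ for which $\limsup P(\mathcal O)<1$ whenever $\lambda=O(\sqrt{Nm})$.
\item[(c)] Let $\rho=m^{-1/2}$ and $N=2$, and let the errors be Gaussian. Then $\tau\sim\sqrt m$, and $P(\mathcal O)\to1$ requires $\tilde\lambda/\sqrt\tau\to\infty$. If $\lambda=O(\tau)$, then $P(\mathcal O)\to0$.
\end{itemize}
\end{prop}

In (a), take $N=2\lfloor\sqrt m\rfloor$ and $\lambda=\sqrt{m\log N}$. Then (\ref{eq:window}), (i) and (ii) all hold, the design is orthogonal with entries $\pm1$, and the errors are independent standard normal. Yet the oracle point is a local minimizer with probability tending to zero. This is the counterexample to the printed statement.

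Parts (a) and (b) show that the factor $r_N$ has the right order in both cases. They also show that (i) and (ii) are optimal: no $\lambda=o(m)$ works in (a) if $\log N\ge cm$, or in (b) if $N\ge cm$. Part (c) shows that the scale factor $d/\tau$ is needed under strong correlation.

\subsection{Vanishing oracle effects}

\begin{prop}\label{prop:zero}
There are models satisfying (B1) and $(\mathcal I_b)$, with $N=2$, bounded covariates, $\Sigma=I$, exchangeable $V_i$ and $d\asymp\tau\asymp m$, in which $P(\mathcal O)\le125/128$ for every $\lambda$.
\end{prop}

Hence (B2) cannot be dropped from Theorem \ref{thm:main}. The models in Propositions \ref{prop:sharp}(c) and \ref{prop:zero} have well-conditioned designs and correlation matrices with eigenvalues bounded below. We do not claim to have checked them against (A1)--(A6).

\section{Discussion}

The strong oracle property of the MDSP rests on two facts. On $\mathcal W$, the penalty is an $L_1$ norm of the deviations from the true subgroup structure. The oracle score is controlled by the curvature of a single individual, although all individuals share $\alpha$. The criterion in Lemma \ref{lem:exact} is the classical optimality check in the coordinates $\delta_{ik}$, and Lemma \ref{lem:score} is what makes it effective under arbitrary correlation.

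As in \cite{TXQ}, the result concerns a local minimizer and nonrandom working matrices. It does not assert that the oracle point is the global minimizer, or that a given algorithm finds it.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:score}}

Let $\hat\theta^u$ be the unconstrained minimizer of $L$, and put $e=\hat\theta^u-\theta^0=D^{-1}\sum_iU_i^TV_i^{-1}\varepsilon_i$. Then
\[
\Cov(e)=D^{-1}HD^{-1}\preceq\tau^{-1}I .
\]
Since $-\nabla L(\theta)=D(\hat\theta^u-\theta)$, the oracle is $\hat\theta^{or}=T(D^{or})^{-1}T^TD\hat\theta^u$. Therefore $g=M\hat\theta^u$, where
\[
M=D-DT(D^{or})^{-1}T^TD=D^{1/2}(I-\Pi)D^{1/2}
\]
and $\Pi$ is the orthogonal projector onto the range of $D^{1/2}T$. Thus $0\preceq M\preceq D$ and $MT=0$. As $\theta^0$ lies in the range of $T$, we have $g=Me$.

Every vector $(0,\alpha)$ also lies in the range of $T$. Hence, for any $\theta=(\beta,\alpha)$,
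\[
\theta^TM\theta=(\beta,0)^TM(\beta,0)\le(\beta,0)^TD(\beta,0)=\sum_i\beta_i^TX_i^TV_i^{-1}X_i\beta_i\le d\|\theta\|^2 .
\]
So $\|M\|\le d$, and $\Cov(g)=M\Cov(e)M\preceq(d^2/\tau)I$. \qed

\subsection{Proof of Lemma \ref{lem:nonzero}}

The difference $\hat\gamma_k^{or}-\gamma_k^0$ is a linear form in the errors. In case (a) it is identically zero or has no atoms, so $P(\hat\gamma_k^{or}=0)=0$. In the other cases it suffices, by Chebyshev's inequality, that its variance tends to zero.

In case (b), the difference is a coordinate of $\hat\theta^{or}-\theta^0=(I-D^{-1}M)e$. Its variance is at most $\{1+d/\lambda_{\min}(D)\}^2/\tau$.

In case (c), $H\preceq\eta D$, so the covariance of $(\hat\gamma^{or},\hat\alpha^{or})$ is
\[
(D^{or})^{-1}T^THT(D^{or})^{-1}\preceq\eta(D^{or})^{-1}.
\]
Case (d) is contained in (c), because then $\eta=1$, and $T^TT\succeq I$ gives $\lambda_{\min}(D^{or})\ge\lambda_{\min}(D)=\tau$. \qed

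\subsection{Proof of Lemma \ref{lem:exact}}

The oracle's normal equations are $T^Tg=0$. The vector $\theta-\hat\theta^{or}$ differs from $(\delta,0)$ by an element of the range of $T$, so $g^T(\theta-\hat\theta^{or})=\sum_{i,k}g_{ik}\delta_{ik}$.

The number $|\delta_{ik}|$ is the distance from $\beta_{ik}$ to one of the two centers $0$ and $\gamma_k$, and on $\mathcal W$ this center is the nearer one. Expanding the quadratic $L$ about $\hat\theta^{or}$ therefore gives
\begin{equation}\label{eq:identity}
Q(\theta,\gamma)-Q(\hat\theta^{or},\hat\gamma^{or})\le\frac12\big\|D^{1/2}(\theta-\hat\theta^{or})\big\|^2+\sum_{i,k}\big(\lambda|\delta_{ik}|-g_{ik}\delta_{ik}\big),
\end{equation}
with equality on $\mathcal W$.

If $|g_{ik}|>\lambda$, start at the oracle point and add $t\operatorname{sign}(g_{ik})$ to $\beta_{ik}$. The right side of (\ref{eq:identity}) becomes $t(\lambda-|g_{ik}|)+O(t^2)$, which is negative for small $t>0$.

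If all $|g_{ik}|\le\lambda$, every term on the right is nonnegative, so the oracle point minimizes $Q$ on $\mathcal W$. Any other minimizer on $\mathcal W$ has $\theta=\hat\theta^{or}$, hence the same loss, and hence zero penalty. Then $\delta=0$, which forces $\gamma=\hat\gamma^{or}$ because the $\G_k$ are nonempty. \qed

\subsection{Proof of Theorem \ref{thm:main} and its corollaries}

By Lemma \ref{lem:exact}, the failure probability is at most $\sum_kP(\hat\gamma_k^{or}=0)+\sum_{i,k}P(|g_{ik}|>\lambda)$. By Lemma \ref{lem:score}, each $g_{ik}$ has mean zero and variance at most $d^2/\tau$. Since $\lambda^2\tau/d^2=\tilde\lambda^2/\tau$, Chebyshev's inequality gives (\ref{eq:bound}) under ($\mathcal I_a$).

Under ($\mathcal I_b$), write $g_{ik}=\sum_ja_j^T\varepsilon_j^*$. Then $\sum_j\|a_j\|^2=\operatorname{Var}(g_{ik})\le d^2/\tau$. We use Hoeffding's inequality in the following form \cite[Proposition 2.5.2 and Theorem 2.6.2]{V}. If $W_j$ are independent centered variables with $P(|W_j|>t)\le2e^{-t^2/K_j^2}$ for all $t>0$, then
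\[
P\Big(\Big|\sum_jW_j\Big|>t\Big)\le2\exp\Big(-c_0t^2\Big/\sum_jK_j^2\Big).
\]
Taking $W_j=a_j^T\varepsilon_j^*$ and $K_j=c_\sigma\|a_j\|$, with zero terms omitted, gives (\ref{eq:bound}).

Under (B2) and (\ref{eq:tuning}), the bound (\ref{eq:bound}) tends to zero. Let $(\hat\theta,\hat\gamma)$ be the oracle point when that is a local minimizer, and a global minimizer otherwise. A global minimizer exists because $L$ is coercive and truncating each $\gamma_k$ at $\pm\max_i|\beta_{ik}|$ does not increase $Q$.

Under (i) or (ii) we have $r_N=o(\tau)$, and $\tilde\lambda=\tau^{3/4}r_N^{1/4}$ meets all three requirements. If $d=O(\tau)$, then $\lambda=O(\tilde\lambda)$, so (\ref{eq:tuning}) for $\lambda$ implies it for $\tilde\lambda$. \qed

\medskip
Corollary \ref{cor:select} holds because $\hat\beta_{ik}^{or}=\omega_{ik}\hat\gamma_k^{or}$, and all $\hat\gamma_k^{or}$ are nonzero with probability tending to one.

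In Corollary \ref{cor:regular}, $H$ lies between two positive constant multiples of $D$, so $\tau\asymp\lambda_{\min}(D)$. Also $c'm\le\lambda_{\min}(D)\le d=O(m)$ for some $c'>0$. Thus $d\asymp\tau\asymp\lambda_{\min}(D)\asymp m$, and Lemma \ref{lem:nonzero}(b) and Theorem \ref{thm:main} apply. \qed

\subsection{Proofs for Section 4}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Put $h=\one^T\Sigma\one=m\{1+(m-1)\rho\}$. Then $D=\diag(mI_N,Nm)$ and $H=\diag(hI_N,(1-\rho)Nm)$, so $d=m$ and $\tau=m^2/h$. Since $\one^Tu=0$, we have $g_{i1}=\one^T\varepsilon_i$ for $i\notin\G_1$. These $N/2$ variables are independent, with variance $h=d^2/\tau$. By Lemma \ref{lem:exact},
\[
P(\mathcal O)\le(1-\pi)^{N/2}\le e^{-N\pi/2},\qquad \pi=P(|\one^T\varepsilon_1|>\lambda).
\]
Let $\zeta$ be a standard normal variable.

(a) Here $N\pi\ge NP(|\zeta|>\sqrt{\log N})\asymp\sqrt{N/\log N}\to\infty$.

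(b) Let $\varepsilon_i$ be $N(0,NI)$ with probability $1/N$, and zero otherwise. Its covariance is $I$, and $N\pi=P(|\zeta|>\lambda/\sqrt{Nm})$ is bounded away from zero.

(c) Here $h\sim m^{3/2}$ and $P(\mathcal O)\le P(|\zeta|\le\lambda/\sqrt h)$, where $\lambda/\sqrt h=\tilde\lambda/\sqrt\tau$. This ratio is $O(m^{-1/4})$ when $\lambda=O(\tau)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:zero}]
Take $p=2$, $q=0$, $\G_1=\{1\}$, $\G_2=\{2\}$ and $\gamma^0=(1,1)$. Let $V_i=V=(I+\one\one^T)/2$, so that $V^{-1}\one=2\cdot\one/(m+1)$ and $V^{-1}u=2u$. Put $b=1+(m+1)^{-1/2}$, and let $X_i$ have columns $x=\one+bu/\sqrt m$ and $u$.

Let $\varepsilon_i=Ow_i$, where $O$ is an orthogonal matrix whose first two columns are $\one/\sqrt m$ and $u/\sqrt m$. The entries of $w_i$ are independent and take the values $0,2,-2$ with probabilities $3/4,1/8,1/8$. Then $\Sigma=I$, and ($\mathcal I_b$) holds by Hoeffding's inequality. The column space of $X_i$ is invariant under $V$, so $DH^{-1}D$ has diagonal blocks $X_i^TX_i$. Hence $\tau\sim m$, while $d\sim2m$.

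Direct calculation gives $x^TV^{-1}x=2m/(m+1)+2b^2=4b$, and
\[
\hat\gamma_1^{or}=1+\frac{1}{4b}\Big(\frac{2\sqrt m}{m+1}\,w_{11}+2b\,w_{12}\Big),\qquad g_{21}=\frac{2\sqrt m}{m+1}\,w_{21}.
\]
The event $\{w_{11}=0,\ w_{12}=-2,\ w_{21}\ne0\}$ has probability $3/128$. On it, $\hat\gamma_1^{or}=0$ and $g_{21}\ne0$. Starting at the oracle point, set $\beta_{21}=\gamma_1=t$. The penalty remains zero, and the loss changes by $-tg_{21}+O(t^2)$. Thus $\mathcal O$ fails on this event, whatever the value of $\lambda$.
\end{proof}

\end{document}
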